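\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{innercon}{Condition}
\newenvironment{con}[1]{\renewcommand\theinnercon{#1}\innercon}{\endinnercon}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\bM}{\mathbb M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\dd}{\mathrm d}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
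\newcommand{\bw}{\mathbf w}
\newcommand{\bF}{\mathbf F}
\newcommand{\bI}{\mathbf I}
\newcommand{\hS}{\hat{\mathbf S}}
\newcommand{\tS}{\tilde{\mathbf S}}

\title{A Short Proof of the Convergence Rates of Local Fr\'echet Regression with Riemannian Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Im and Jeon recently obtained pointwise and uniform convergence rates for local constant and local linear Fr\'echet regression with a Riemannian predictor and a metric-space response. We give a short, self-contained proof of their four asymptotic theorems. The main one, the uniform rate, is reduced to polynomially many bounded scalar regression problems by discretizing the response space at a single scale. Its proof uses symmetrization and the maximal inequality for finitely many Rademacher sums, and needs no chaining, peeling, or Talagrand-type inequality. The argument also shows that the multiplier entropy condition, and all conditions on the smoothed population minimizers, can be deleted from the original statements.
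\end{abstract}

\section{Introduction}\label{sec:intro}

Directions, rotations, shapes, and covariance matrices occur in regression problems both as predictors and as responses. When the response lies in a metric space, the regression function is defined by minimizing a conditional expected squared distance, and it is estimated by minimizing a weighted sum of squared distances. Such an estimator has no closed form, and its error has to be read off from the fluctuations of its objective function.

Local Fr\'echet regression was introduced for Euclidean predictors by \citet{PM19}, and \citet{CM22} proved uniform rates for it. \citet{IJ26} extended the method to predictors on a complete $d$-dimensional Riemannian manifold, using the volume-corrected kernel of \citet{Pel06}. Their main result, Theorem~4.4 of that paper, bounds the error of the local constant and local linear estimators, uniformly on a compact set, by
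\begin{equation}\label{eq:main}
O\bigl(h^{2/(\beta-1)}\bigr)+O_{\P}\left(\Bigl(\frac{\log n}{nh^d}\Bigr)^{1/(2\beta-2)}\right),
\end{equation}
where $h$ is the bandwidth and $\beta$ is the margin exponent. The proof runs through the twenty-seven lemmas of their Appendices~D and~E. It introduces a smoothed population minimizer, compares empirical with population weights, and bounds the uniform entropy of a product class on each cell of a spatial cover. It then applies an entropy-integral bound, Bousquet's inequality, and a peeling argument.

Later work on uniform rates retains parts of this scheme. \citet{Im26} treats predictors on products of spheres, allowing unbounded responses, and again imposes a margin condition at the smoothed minimizer. \citet{CL26} treat spatially dependent manifold-valued responses by localized chaining and peeling. For pointwise error, \citet{Sch22} avoids the smoothed minimizer in a fixed design on an interval, while still using chaining and peeling. The pointwise bounds of \citet{Sch26} and \citet{IK26} need no entropy condition, but they concern nonnegative weights and require curvature bounds or a quadruple inequality. We know of no proof of \eqref{eq:main} in its stated generality other than the original one.

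We prove \eqref{eq:main} by a more elementary route, based on three observations. First, one net of the response space suffices. Uniformity in the predictor already costs a factor $\log n$, so a net of polynomial size costs nothing more, and such a net can be fine enough for the rounding error to be bounded deterministically. We divide the loss increment between any two net points by their distance. A single maximum over the resulting bounded functions controls all distances at once, which removes both chaining and peeling. Second, the scalar smoother is a ratio of two moment matrices. One algebraic identity and one symmetrization bound then handle the bias, the denominators, and the random weights of both estimators. Third, the predictor also needs to be discretized only at polynomial precision. At that precision the tangent coordinates are controlled by their smoothness, so no entropy assumption on them is required.

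The same lemmas give both consistency theorems of \citet{IJ26}. They also give the pointwise rate, where there is no logarithm to spare and a short chaining sum is added. All four conclusions are obtained under weaker hypotheses; see Table~\ref{tab:unused}.

The individual tools are known. The matrix form of local polynomial weights and the use of a polynomially fine grid for sup-norm bounds are classical \citep[Section~1.6]{Tsy09}, and the matrix form appears in Fr\'echet regression in \citet{Sch22} and \citet{Im26}. We follow \citet{Sch22} in comparing the empirical objective directly with the target objective. Normalized increments are a standard device in M-estimation \citep{vdG00}. Solving an inequality for an expected supremum is standard for VC-type classes \citep{GG01,EM05}. That the local entropy condition yields polynomial covering numbers is shown in the proof of Lemma~E.12 of \citet{IJ26}; see also \citet{ALP20} for doubling conditions in barycenter estimation. We reprove this fact below. Our contribution is the reduction that makes these tools sufficient.

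Section~\ref{sec:geometry} lists the geometric facts we use, and Section~\ref{sec:setting} recalls the estimators. Section~\ref{sec:theory} states the conditions and theorems, and Section~\ref{sec:discussion} comments on their scope. The appendices contain the complete proofs.

\section{Preliminaries on Riemannian Geometry}\label{sec:geometry}

Let $(\cM,g)$ be a connected, complete, $d$-dimensional Riemannian manifold without boundary. Its distance, volume measure, and injectivity radius are denoted by $d_\cM$, $v_g$, and $i(\cdot)$; see \citet{Cha06} for background. For a subset $A$ of a metric space, $N(\epsilon,A,\cdot)$ is the least number of balls of radius $\epsilon$ that cover $A$. An \emph{$\epsilon$-net} of $A$ is a finite set having a point within distance $\epsilon$ of every point of $A$. We write $\|\cdot\|$ for Euclidean and operator norms.

Fix a compact set $\cK\subset\cM$, possibly a single point, and a radius $0<\rho<\inf_{x\in\cK}i(x)$. The tube $\cK^\rho:=\{z:d_\cM(z,\cK)\le\rho\}$ is compact. On the open set $\{(x,z):d_\cM(x,z)<i(x)\}$, the logarithmic map $\Log_x(z)$ and the volume density $\theta_x(z)>0$ are jointly smooth. In particular, $\theta_x(z)^{-1}$ is bounded over $x\in\cK$ and $d_\cM(x,z)\le\rho$.

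An orthonormal basis identifies $T_x\cM$ with $\R^d$. Let $\bv_x(z)$ be the coordinate vector of $\Log_x(z)$ if $d_\cM(x,z)<i(x)$, and zero otherwise. For $z=\Exp_x(\bv)$ with $\|\bv\|<i(x)$,
\begin{equation}\label{eq:normal}
\bv_x(z)=\bv,\qquad d_\cM(x,z)=\|\bv\|,\qquad \dd v_g(z)=\theta_x(z)\,\dd\bv .
\end{equation}

To choose the bases, write $\cK$ as a finite union of compact sets $\cK_\alpha$, each contained in the domain of a smooth orthonormal frame. At $x\in\cK$ we use the frame with the smallest index $\alpha=\alpha(x)$ such that $x\in\cK_\alpha$. A smooth map is Lipschitz on compact subsets of its domain. Hence, for some constant $C$,
\begin{equation}\label{eq:lip}
\|\bv_x(z)-\bv_{x'}(z)\|\le C\,d_\cM(x,x')
\end{equation}
whenever $\alpha(x)=\alpha(x')$ and $z$ is within distance $\rho$ of both $x$ and $x'$. Finally, covering $\cK$ by finitely many coordinate cubes gives $N(\epsilon,\cK,d_\cM)\le C\epsilon^{-d}$ for $0<\epsilon\le1$.

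\section{Problem Setting and Estimators}\label{sec:setting}

\subsection{Problem Setting}

Let $(\bM,d_\bM)$ be a metric space, and let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a random pair $(X,Y)$ in $\cM\times\bM$. The predictor has density $f$ with respect to $v_g$. For $z\in\cK^\rho$, the conditional law of $Y$ given $X=z$ has a jointly measurable density $\omega\mapsto g_\omega(z)$ with respect to the law $P_Y$ of $Y$. For bounded measurable $\phi:\bM\to\R$, put
\[
q_\phi(z):=\E[\phi(Y)\mid X=z]=\int_\bM\phi(\omega)g_\omega(z)\,\dd P_Y(\omega).
\]
The space $\bM$ will be bounded. With $\ell_y:=d_\bM^2(\cdot,y)$, the conditional Fr\'echet function is $M_\oplus(x,y):=q_{\ell_y}(x)$. The target $m_\oplus(x)$ is its minimizer over $y\in\bM$.

\subsection{Local Constant and Local Linear Estimators}

Given a kernel $K$ and a bandwidth $h=h_n$, let $\cL_{x,h}(z):=\theta_x(z)^{-1}K(d_\cM(x,z)/h)$ if $d_\cM(x,z)<i(x)$, and $\cL_{x,h}(z):=0$ otherwise. Let $\hat\mu_0$, $\hat{\bm\mu}_1$, and $\hat{\bm\mu}_2$ be the averages of $\cL_{x,h}$, $\cL_{x,h}\bv_x$, and $\cL_{x,h}\bv_x\bv_x^\top$ over $X_1,\dots,X_n$. The weights of \citet{IJ26} are
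\[
\hat W_{x,h,0}:=\frac{\cL_{x,h}}{\hat\mu_0},\qquad
\hat W_{x,h,1}:=\frac{\cL_{x,h}}{\hat\sigma}\bigl(1-\hat{\bm\mu}_1^\top\hat{\bm\mu}_2^{-1}\bv_x\bigr),\qquad
\hat\sigma:=\hat\mu_0-\hat{\bm\mu}_1^\top\hat{\bm\mu}_2^{-1}\hat{\bm\mu}_1 .
\]
Fix $s=0$ for the local constant estimator or $s=1$ for the local linear estimator, and set
\[
\hat q_\phi(x):=\frac1n\sum_{i=1}^n\hat W_{x,h,s}(X_i)\phi(Y_i),\qquad
\hat M_{h,s}(x,y):=\hat q_{\ell_y}(x).
\]
The estimator $\hat m_{h,s}(x)$ is a minimizer of $\hat M_{h,s}(x,\cdot)$. If the weights or the minimizer do not exist, it is a fixed point of $\bM$.

We work with the following matrix form. Let $\bm\psi(\bw):=1$ if $s=0$ and $\bm\psi(\bw):=(1,\bw^\top)^\top$ if $s=1$, and let $\be$ be the first coordinate vector of $\R^{1+sd}$. Define
\begin{gather*}
\bu_x(z):=\bm\psi(\bv_x(z)/h),\qquad \bF_x(z):=\cL_{x,h}(z)\,\bu_x(z)\bu_x(z)^\top,\\
\hS_x(\phi):=\frac1{nh^d}\sum_{i=1}^n\bF_x(X_i)\phi(Y_i).
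\end{gather*}
If $\hS_x(1)$ is positive definite, then the weights exist and
\begin{equation}\label{eq:ratio}
\hat q_\phi(x)=\be^\top\hS_x(1)^{-1}\hS_x(\phi)\,\be .
\end{equation}
For $s=0$ this is the definition. For $s=1$, the matrix $h^d\hS_x(1)$ has diagonal blocks $\hat\mu_0$ and $h^{-2}\hat{\bm\mu}_2$ and off-diagonal block $h^{-1}\hat{\bm\mu}_1$. Thus $\hat{\bm\mu}_2$ is positive definite, the Schur complement $\hat\sigma$ is positive, and the first row of the inverse is $\hat\sigma^{-1}(1,-h\hat{\bm\mu}_1^\top\hat{\bm\mu}_2^{-1})$. Since $\bu_x^\top\be=1$, \eqref{eq:ratio} follows. A change of basis multiplies $\bu_x$ by an orthogonal matrix fixing $\be$, so it does not affect \eqref{eq:ratio}.

\section{Asymptotic Theory}\label{sec:theory}

Each condition below is implied by the condition with the same label in \citet{IJ26}, and each theorem contains their theorem with the same number. Table~\ref{tab:unused} lists what has been removed. As in that paper, empirical-process suprema, including symmetrized ones, are taken to be measurable. For a Borel kernel this is automatic on the completed probability space. A bound $O(a_n)+O_\P(a_n')$ means $Ca_n+a_n'U_n$, where $C$ is deterministic and $U_n$ is tight.

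\begin{table}[ht]
\centering\small
\caption{Hypotheses of \citet{IJ26} that are not needed.}\label{tab:unused}
\begin{tabular}{lp{10.6cm}}
\toprule
Original condition & Part removed\\
\midrule
U-K2 & The whole condition (entropy of the coordinate multiplier classes)\\
P-M2, U-M2 & Existence, uniqueness, and separation of the smoothed minimizer\\
P-M3, U-M3 & The margin inequality for the smoothed objective\\
P-D2, U-D2 & The uniform bound on $g_\omega$\\
P-D3, U-D3 & Everything beyond a Lipschitz bound if $s=0$; the whole condition if $s=1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Pointwise Consistency}

Fix $x\in\cM$ and take $\cK=\{x\}$. The radius $\rho$ may be as small as we wish.

\begin{con}{P-K1}
The kernel $K:[0,\infty)\to[0,\infty)$ is bounded and Lebesgue measurable, vanishes outside $[0,1]$, and is positive on a set of positive measure.
\end{con}

\begin{con}{P-B1}
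$h\to0$ and $nh^d\to\infty$.
\end{con}

\begin{con}{P-D1}
The density $f$ is positive and continuous at $x$.
\end{con}

\begin{con}{P-D2}
$\sup_{\omega\in\bM}|g_\omega(z)-g_\omega(x)|\to0$ as $z\to x$.
\end{con}

\begin{con}{M1}
The space $\bM$ has an $\epsilon$-net for every $\epsilon>0$.
\end{con}

\begin{con}{P-M2}
The minimizer $m_\oplus(x)$ exists, and for every $\epsilon>0$,
\begin{equation}\label{eq:sep}
\inf_{y:\,d_\bM(y,m_\oplus(x))>\epsilon}\bigl[M_\oplus(x,y)-M_\oplus(x,m_\oplus(x))\bigr]>0 .
\end{equation}
With probability tending to one, a measurable minimizer $\hat m_{h,s}(x)$ exists.
\end{con}

\begin{theorem}[Pointwise consistency]\label{thm:pc}
Under Conditions P-K1, P-B1, P-D1, P-D2, M1, and P-M2, $d_\bM(\hat m_{h,s}(x),m_\oplus(x))=o_\P(1)$.
\end{theorem}

\subsection{Pointwise Convergence Rate}

The next two conditions control the bias. The two after them are the margin and local entropy conditions.

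\begin{con}{P-D3}
There is $L<\infty$ such that $|f(z)-f(x)|\le L\,d_\cM(x,z)$ whenever $d_\cM(x,z)\le\rho$.
\end{con}

\begin{con}{P-D4}
Each $g_\omega$ is twice covariantly differentiable on a neighborhood of $\cK^\rho$. The norms of $\nabla g_\omega(z)$ and $\nabla^2g_\omega(z)$ are bounded over $\omega\in\bM$ and $z\in\cK^\rho$.
\end{con}

\begin{con}{P-M3}
There are $\eta_\oplus>0$, $C_\oplus>0$, and $\beta>1$ such that
\[
M_\oplus(x,y)-M_\oplus(x,m_\oplus(x))\ge C_\oplus\,d_\bM(y,m_\oplus(x))^\beta
\quad\text{if }d_\bM(y,m_\oplus(x))<\eta_\oplus .
\]
\end{con}

\begin{con}{P-M4}
There are $r_\bM>0$, $\delta_0>0$, and $J<\infty$ such that, whenever $d_\bM(y,m_\oplus(x))<r_\bM$ and $0<\delta\le\delta_0$,
\[
\int_0^{1/2}\sqrt{1+\log N(\delta\epsilon,B_\bM(y,\delta),d_\bM)}\,\dd\epsilon\le J .
\]
\end{con}

\begin{theorem}[Pointwise convergence rate]\label{thm:pr}
Suppose that the conditions of Theorem~\ref{thm:pc} hold, together with P-D4, P-M3, P-M4, and, if $s=0$, P-D3. Then
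\[
d_\bM(\hat m_{h,s}(x),m_\oplus(x))=O\bigl(h^{2/(\beta-1)}\bigr)+O_\P\bigl((nh^d)^{-1/(2\beta-2)}\bigr).
\]
\end{theorem}

\subsection{Uniform Consistency}

Now let $\cK$ be any compact subset of $\cM$.

\begin{con}{U-K1}
Condition P-K1 holds, and there are positive constants $h_0,A_0,v_0$ such that
\[
N\bigl(\epsilon,\{\cL_{x,h}:x\in\cK\},L_2(Q)\bigr)\le A_0\epsilon^{-v_0}
\]
for all $h<h_0$, all $\epsilon\in(0,1)$, and all finitely supported probability measures $Q$ on $\cM$.
\end{con}

The original condition is imposed on each member of a finite cover of $\cK$, with $h$ varying inside the class. It implies the form above after a change of constants.

\begin{con}{U-B1}
$h\to0$ and $nh^d/\log n\to\infty$.
\end{con}

\begin{con}{U-D1}
The density $f$ is continuous on $\cK^\rho$ and positive on $\cK$.
\end{con}

\begin{con}{U-D2}
The convergence in P-D2 is uniform over $x\in\cK$.
\end{con}

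\begin{con}{U-M2}
The minimizer $m_\oplus(x)$ exists for all $x\in\cK$, and for every $\epsilon>0$ the left side of \eqref{eq:sep} is bounded away from zero over $x\in\cK$. With probability tending to one, a measurable minimizer $\hat m_{h,s}(x)$ exists for all $x\in\cK$.
\end{con}

\begin{theorem}[Uniform consistency]\label{thm:uc}
Under Conditions U-K1, U-B1, U-D1, U-D2, M1, and U-M2, $\sup_{x\in\cK}d_\bM(\hat m_{h,s}(x),m_\oplus(x))=o_\P(1)$.
\end{theorem}

\subsection{Uniform Convergence Rate}

Conditions \textbf{U-D3}, \textbf{U-D4}, \textbf{U-M3}, and \textbf{U-M4} require P-D3, P-D4, P-M3, and P-M4, respectively, to hold at every $x\in\cK$, with $\beta$ and all other constants independent of $x$.

\begin{theorem}[Uniform convergence rate]\label{thm:ur}
Suppose that the conditions of Theorem~\ref{thm:uc} hold, together with U-D4, U-M3, U-M4, and, if $s=0$, U-D3. Then
\[
\sup_{x\in\cK}d_\bM(\hat m_{h,s}(x),m_\oplus(x))
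=O\bigl(h^{2/(\beta-1)}\bigr)+O_{\P}\left(\Bigl(\frac{\log n}{nh^d}\Bigr)^{1/(2\beta-2)}\right).
\]
\end{theorem}

For $\beta=2$ and $h\asymp(\log n/n)^{1/(d+4)}$, the bound is $O_\P((\log n/n)^{2/(d+4)})$.

\begin{remark}[The multiplier condition]
For $s=1$, \citet{IJ26} also assume their Condition U-K2, which asks the remaining entries of $\bF_x$ to form VC-type classes with constants free of $h$. We do not claim that U-K1 implies this. Lemma~\ref{lem:pred} gives only a covering bound that grows polynomially in $1/h$, and that is all the theorems need.
\end{remark}

\section{Discussion}\label{sec:discussion}

Under the conditions above, the uniform analysis of Fr\'echet regression reduces to the uniform analysis of $n^{O(1)}$ scalar regressions with bounded responses. The manifold and the signed weights enter only the scalar problem, in Lemmas~\ref{lem:pred}--\ref{lem:scalar}. The metric of the response space enters only afterwards.

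The reduction relies on the local entropy condition being a doubling condition, as Lemma~\ref{lem:nets} makes explicit. This is a real restriction, shared with the original theorems: \citet{Im26} notes that the condition can fail for Wasserstein responses. When covering numbers grow faster than polynomially, a single fine net is too large to give \eqref{eq:main}, and our argument makes no claim about that case.

\appendix
\section*{Appendix}

The pointwise and uniform cases are treated together. In the \emph{pointwise case}, $\cK=\{x\}$, $\lambda_n:=1$, and a label without a prefix refers to the P-condition. In the \emph{uniform case}, $\lambda_n:=\log n$, and such a label refers to the U-condition. Conditions K1, B1, D1, D2, and M1 are in force throughout. In both cases
\[
r_n:=\Bigl(\frac{\lambda_n}{nh^d}\Bigr)^{1/2}\to0 .
\]
By D1 we may decrease $\rho$ so that $f$ is bounded above and away from zero on $\cK^\rho$. All statements are for large $n$, so that $\lambda_n\ge1$, $nh^d\ge1$, $2h\le\min(\rho,1)$, and, in the uniform case, $h<h_0$. The letter $C$ denotes a deterministic constant that may change from line to line and does not depend on $n$. Neither $C$ nor the threshold for $n$ depends on the points, functions, finite sets, or net radii considered below.

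We use two standard inequalities. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of the data. For a uniformly bounded class $\mathcal H$ of measurable functions, the symmetrization inequality \citep[Lemma~2.3.1]{VW96} states that
\begin{equation}\label{eq:sym}\tag{S}
\E\sup_{H\in\mathcal H}\Bigl|\sum_{i=1}^n\{H(X_i,Y_i)-\E H(X,Y)\}\Bigr|
\le2\,\E\sup_{H\in\mathcal H}\Bigl|\sum_{i=1}^n\varepsilon_iH(X_i,Y_i)\Bigr| .
\end{equation}
For a nonempty finite set $A\subset\R^n$, the finite maximal inequality \citep[Lemma~5.2]{Mas00}, applied to $A\cup(-A)$, states that
\begin{equation}\label{eq:max}\tag{F}
\E\max_{\mathbf a\in A}\Bigl|\sum_{i=1}^n\varepsilon_ia_i\Bigr|\le\sqrt{2\log(2|A|)}\;\max_{\mathbf a\in A}\|\mathbf a\| .
\end{equation}

\section{Auxiliary Results}\label{app:aux}

\subsection{Scalar responses}

Put $\tS_x(\phi):=\E\hS_x(\phi)$ and
\[
Z_n(\phi):=\sup_{x\in\cK}\|\hS_x(\phi)-\tS_x(\phi)\| .
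\]
Writing $z_\bw:=\Exp_x(h\bw)$, the change of variables \eqref{eq:normal} gives
\begin{equation}\label{eq:mean}
\tS_x(\phi)=\int_{\|\bw\|\le1}K(\|\bw\|)\,\bm\psi(\bw)\bm\psi(\bw)^\top q_\phi(z_\bw)f(z_\bw)\,\dd\bw .
\end{equation}
The matrix $\int K(\|\bw\|)\bm\psi(\bw)\bm\psi(\bw)^\top\dd\bw$ is positive definite, because a nonzero affine function vanishes only on a null set. Since $q_1=1$, there is therefore a constant $\kappa>0$ such that
\begin{equation}\label{eq:pd}
2\kappa\bI\preceq\tS_x(1)\preceq C\bI,\qquad x\in\cK .
\end{equation}
Also, $0\le\cL_{x,h}\le C$, and $\cL_{x,h}(z)=0$ unless $d_\cM(x,z)\le h$. Hence every entry of $\bF_x(z)$ is at most $\cL_{x,h}(z)$ in absolute value.

\begin{lemma}[Discretization of the predictor]\label{lem:pred}
For any $z_1,\dots,z_n\in\cM$ there is a set $\cK'\subset\cK$ with $\log|\cK'|\le C\lambda_n$ such that every $x\in\cK$ has some $x'\in\cK'$ with
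\[
\sum_{i=1}^n\|\bF_x(z_i)-\bF_{x'}(z_i)\|\le C .
\]
\end{lemma}

\begin{proof}
In the pointwise case take $\cK'=\cK$. In the uniform case let $Q$ be the empirical measure of $z_1,\dots,z_n$. Partition $\cK$ so that any two points $x,x'$ of the same cell satisfy
\[
\alpha(x)=\alpha(x'),\qquad d_\cM(x,x')\le h/n,\qquad \|\cL_{x,h}-\cL_{x',h}\|_{L_2(Q)}\le2/n .
\]
By U-K1 and $h^{-d}\le n$, at most $C(n/h)^dn^{v_0}\le Cn^{d+1+v_0}$ cells are needed. Let $\cK'$ contain one point from each cell.

Let $x,x'$ share a cell. If $\cL_{x,h}(z)$ or $\cL_{x',h}(z)$ is nonzero, then $z$ is within $2h\le\rho$ of both points. In that case $\bu_x(z)$ and $\bu_{x'}(z)$ have norm at most $\sqrt5$, and $\|\bu_x(z)-\bu_{x'}(z)\|\le C/n$ by \eqref{eq:lip}. Thus, for every $z$,
\[
\|\bF_x(z)-\bF_{x'}(z)\|\le5\,|\cL_{x,h}(z)-\cL_{x',h}(z)|+C/n .
\]
Sum over $z=z_1,\dots,z_n$ and use $\|\cdot\|_{L_1(Q)}\le\|\cdot\|_{L_2(Q)}$.
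\end{proof}

\begin{lemma}[Fluctuations of the moment matrices]\label{lem:fluct}
For every nonempty finite set $\Phi$ of measurable functions $\bM\to[-1,1]$,
\[
\E\max_{\phi\in\Phi}Z_n(\phi)\le C\Bigl(\frac{\lambda_n+\log|\Phi|}{nh^d}\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
The operator norm is at most $d+1$ times the largest absolute entry, so \eqref{eq:sym} gives
\[
\E\max_{\phi\in\Phi}Z_n(\phi)\le\frac C{nh^d}\,\E\sup_{x\in\cK}\max_{\phi,j,k}\Bigl|\sum_{i=1}^n\varepsilon_i[\bF_x(X_i)]_{jk}\,\phi(Y_i)\Bigr| .
\]
Condition on the data. By Lemma~\ref{lem:pred} with $z_i=X_i$, replacing $\cK$ by $\cK'$ changes the supremum by at most $C$. There remain at most $(d+1)^2|\cK'||\Phi|$ coefficient vectors. By \eqref{eq:pd}, each has squared norm at most
\[
\sum_{i=1}^n\cL_{x,h}(X_i)^2\le Cnh^d\,\be^\top\hS_x(1)\be\le Cnh^d\{1+Z_n(1)\}.
\]
Apply \eqref{eq:max}, and then average over the data using Jensen's inequality. The discretization error $C/(nh^d)$ is absorbed because $nh^d\ge1$, and we obtain
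\begin{equation}\label{eq:self}
\E\max_{\phi\in\Phi}Z_n(\phi)\le C\Bigl(\frac{\lambda_n+\log|\Phi|}{nh^d}\Bigr)^{1/2}\{1+\E Z_n(1)\}^{1/2}.
\end{equation}
For $\Phi=\{1\}$ this implies $\E Z_n(1)\le Cr_n\{1+\E Z_n(1)\}$. Since $\E Z_n(1)$ is finite and $r_n\to0$, we have $\E Z_n(1)\le1$ for large $n$. Substitute this into \eqref{eq:self}.
\end{proof}

Define the event $G_n:=\{Z_n(1)\le\kappa\}$. Lemma~\ref{lem:fluct} and Markov's inequality give $\P(G_n)\to1$.

\begin{lemma}[Error of the scalar smoother]\label{lem:scalar}
There is a deterministic sequence $b_n\to0$ with the following property. On $G_n$, the weights exist at every $x\in\cK$, and for every measurable $\phi:\bM\to[-1,1]$,
\[
\sup_{x\in\cK}|\hat q_\phi(x)-q_\phi(x)|\le C\min\{1,\;b_n+Z_n(1)+Z_n(\phi)\}.
\]
Under D4, together with D3 if $s=0$, one may take $b_n=h^2$.
\end{lemma}

\begin{proof}
On $G_n$ we have $\kappa\bI\preceq\hS_x(1)\preceq C\bI$ by \eqref{eq:pd}, so \eqref{eq:ratio} applies. Moreover $-\hS_x(1)\preceq\hS_x(\phi)\preceq\hS_x(1)$, whence $|\hat q_\phi(x)|\le C$. As $|q_\phi|\le1$, the first bound in the minimum follows.

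For the second, let $\bm\gamma\in\R^{1+sd}$ be any vector with first coordinate $q_\phi(x)$. By \eqref{eq:ratio},
\[
\hat q_\phi(x)-q_\phi(x)=\be^\top\hS_x(1)^{-1}\{\hS_x(\phi)\be-\hS_x(1)\bm\gamma\}.
\]
This is at most $\kappa^{-1}\{Z_n(\phi)+\|\bm\gamma\|Z_n(1)+\|\mathbf B\|\}$ in absolute value, where, by \eqref{eq:mean},
\[
\mathbf B:=\tS_x(\phi)\be-\tS_x(1)\bm\gamma
=\int_{\|\bw\|\le1}K(\|\bw\|)\,\bm\psi(\bw)\{q_\phi(z_\bw)-\bm\psi(\bw)^\top\bm\gamma\}f(z_\bw)\,\dd\bw .
\]
It remains to choose a bounded $\bm\gamma$ with $\|\mathbf B\|\le Cb_n$. The choice $\bm\gamma=q_\phi(x)\be$ works with
\[
b_n:=\sup\{|g_\omega(z)-g_\omega(x)|:\omega\in\bM,\ x\in\cK,\ d_\cM(x,z)\le h\},
\]
which tends to zero by D2.

Under D4, apply Taylor's theorem to $t\mapsto g_\omega(\Exp_x(th\bw))$ and integrate against $\phi(\omega)\,\dd P_Y(\omega)$. Uniformly in $x$, $\phi$, and $\|\bw\|\le1$, this gives
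\[
q_\phi(z_\bw)=q_\phi(x)+h\,\bm\xi^\top\bw+O(h^2),\qquad
\bm\xi:=\int_\bM\phi(\omega)\nabla g_\omega(x)\,\dd P_Y(\omega),\quad\|\bm\xi\|\le C .
\]
If $s=1$, take $\bm\gamma=(q_\phi(x),h\bm\xi^\top)^\top$; then the integrand of $\mathbf B$ is $O(h^2)$. If $s=0$, take $\bm\gamma=q_\phi(x)$. Then D3 gives $f(z_\bw)=f(x)+O(h)$, so
\[
\mathbf B=hf(x)\int_{\|\bw\|\le1}K(\|\bw\|)\,\bm\xi^\top\bw\,\dd\bw+O(h^2).
\]
The last integral vanishes because its integrand is odd.
\end{proof}

\subsection{Metric-space responses}

Let $D<\infty$ be the diameter of $\bM$; we may assume $D>0$. On $G_n$, put
\[
\Delta_x(y):=\hat M_{h,s}(x,y)-M_\oplus(x,y).
\]
The next lemma is the reduction to finitely many scalar regressions.

\begin{lemma}[Increments of the objective]\label{lem:incr}
On $G_n$, the function $\Delta_x$ is $C$-Lipschitz for every $x\in\cK$. For every deterministic nonempty finite set $T\subset\bM$ there is a random variable $V_n(T)\ge0$ such that
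\begin{equation}\label{eq:V}
\E V_n(T)\le C\Bigl(\frac{\lambda_n+\log|T|}{nh^d}\Bigr)^{1/2}
\end{equation}
and, on $G_n$, for all $x\in\cK$, all $\epsilon\ge0$, and all $y,y'$ within distance $\epsilon$ of $T$,
\begin{equation}\label{eq:incr}
|\Delta_x(y)-\Delta_x(y')|\le C\{b_n+V_n(T)\}\,d_\bM(y,y')+C\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
For distinct $a,a'\in\bM$, the function
\[
\phi_{a,a'}:=\frac{\ell_a-\ell_{a'}}{2D\,d_\bM(a,a')}
\]
takes values in $[-1,1]$ by the triangle inequality. By linearity,
\[
\Delta_x(a)-\Delta_x(a')=2D\,d_\bM(a,a')\{\hat q_{\phi_{a,a'}}(x)-q_{\phi_{a,a'}}(x)\},
\]
so Lemma~\ref{lem:scalar} gives the Lipschitz property. Let $\Phi$ consist of the constant $1$ and the functions $\phi_{a,a'}$ with distinct $a,a'\in T$. Set $V_n(T):=\max_{\phi\in\Phi}Z_n(\phi)$. Since $|\Phi|\le|T|^2$, Lemma~\ref{lem:fluct} gives \eqref{eq:V}.

Choose $a,a'\in T$ within distance $\epsilon$ of $y,y'$, respectively. By the Lipschitz property and Lemma~\ref{lem:scalar},
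\begin{align*}
|\Delta_x(y)-\Delta_x(y')|&\le|\Delta_x(a)-\Delta_x(a')|+C\epsilon\\
&\le C\min\{1,b_n+V_n(T)\}\{d_\bM(y,y')+2\epsilon\}+C\epsilon ,
\end{align*}
which implies \eqref{eq:incr}.
\end{proof}

\begin{lemma}[Nets of the response space]\label{lem:nets}
Assume M4, and let $\cN:=\{y:d_\bM(y,m_\oplus(x))<r_\bM\text{ for some }x\in\cK\}$. There is $t_0\in(0,r_\bM)$ such that the following hold.
\begin{enumerate}
\item[(i)] If $0<t\le t_0$ and $k\ge0$ is an integer, every nonempty subset of $\cN$ of diameter at most $t$ has a $2^{-k}t$-net $T$ with $\log|T|\le Ck$.
\item[(ii)] For $0<\epsilon\le1/2$, the set $\cN$ has an $\epsilon$-net $T$ with $\log|T|\le C\log(1/\epsilon)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The integrand in M4 is nonincreasing in $\epsilon$. Restricting the integral to $(0,1/8)$ therefore gives $N(\delta/8,B_\bM(y,\delta),d_\bM)\le R:=\exp(64J^2)$ for $y\in\cN$ and $\delta\le\delta_0$. Put $t_0:=\min(\delta_0,r_\bM)/2$. A set $A\subset\cN$ of diameter at most $t\le t_0$ lies in $B_\bM(y,2t)$ for any $y\in A$. It is thus a union of at most $R$ subsets of diameter at most $t/2$. Repeat this $k$ times and pick a point from each nonempty piece to obtain (i). For (ii), use M1 to split $\cN$ into finitely many sets of diameter at most $t_0$, and apply (i) to each with the least $k\ge0$ such that $2^{-k}t_0\le\epsilon$.
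\end{proof}

\section{Proof of Pointwise and Uniform Consistency}\label{app:cons}

From now on write $\hat m:=\hat m_{h,s}$ and $\delta_x:=d_\bM(\hat m(x),m_\oplus(x))$. Let $E_n$ be the event that $G_n$ occurs and $\hat m(x)$ minimizes $\hat M_{h,s}(x,\cdot)$ for all $x\in\cK$. By M2, $\P(E_n)\to1$. On $E_n$, minimality gives
\begin{equation}\label{eq:basic}
M_\oplus(x,\hat m(x))-M_\oplus(x,m_\oplus(x))\le\Delta_x(m_\oplus(x))-\Delta_x(\hat m(x)),\qquad x\in\cK .
\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:pc} and~\ref{thm:uc}]
Fix $\epsilon>0$ and an $\epsilon$-net $T$ of $\bM$. By Lemma~\ref{lem:incr}, on $E_n$ the right side of \eqref{eq:basic} is at most
\[
CD\{b_n+V_n(T)\}+C\epsilon=o_\P(1)+C\epsilon,
\]
uniformly in $x$. Since $\epsilon$ is arbitrary, the supremum over $\cK$ of the left side is $o_\P(1)$. The separation in M2 then gives $\sup_{x\in\cK}\delta_x=o_\P(1)$.
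\end{proof}

\section{Proof of Pointwise Convergence Rate}\label{app:pr}

This appendix is not used in the proof of the uniform rate.

\begin{proof}[Proof of Theorem~\ref{thm:pr}]
Here $\lambda_n=1$ and $b_n=h^2$. Put $m:=m_\oplus(x)$, $p:=\beta-1$, $\tau:=r_n^{1/p}$, and $\zeta:=\min(p,1)/2$. For each $k\ge0$, Lemma~\ref{lem:nets}(i), applied with $2k+1$ in place of $k$, shows that
\[
A_k:=\{y:d_\bM(y,m)\le\min(2^k\tau,t_0/2)\}
\]
has a $2^{-k}\tau$-net $N_k$ with $\log|N_k|\le C(k+1)$. Define
\[
T_k:=\{m\}\cup N_k\cup N_{k+1},\qquad U_n:=r_n^{-1}\sum_{k\ge0}2^{-\zeta k}V_n(T_k).
\]
Then $V_n(T_k)\le2^{\zeta k}r_nU_n$ for all $k$, and $\E U_n\le C\sum_k2^{-\zeta k}\sqrt{k+1}\le C$ by \eqref{eq:V}.

Work on $E_n\cap\{\delta_x<\min(\eta_\oplus,t_0/2)\}$, whose probability tends to one by Theorem~\ref{thm:pc}. Suppose that $\delta_x>\tau$, and choose $j\ge1$ with $2^{j-1}\tau<\delta_x\le2^j\tau$. For $k\ge j$ we have $\hat m(x)\in A_k$, so some $y_k\in N_k$ is within $2^{-k}\tau$ of $\hat m(x)$. These points satisfy
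\[
d_\bM(m,y_j)\le2\delta_x,\qquad d_\bM(y_k,y_{k+1})\le2^{1-k}\delta_x,\qquad \Delta_x(y_k)\to\Delta_x(\hat m(x)).
\]
Apply \eqref{eq:incr} with $\epsilon=0$ to the pair $m,y_j\in T_j$ and to each pair $y_k,y_{k+1}\in T_k$, and add. By P-M3 and \eqref{eq:basic},
\[
C_\oplus\delta_x^\beta\le C\delta_x\Bigl[h^2+2^{\zeta j}r_nU_n+\sum_{k\ge j}2^{-k}(h^2+2^{\zeta k}r_nU_n)\Bigr]
\le C\delta_x\,(h^2+2^{\zeta j}r_nU_n),
\]
where we used $\zeta<1$. Since $2^{\zeta j}\le(2\delta_x/\tau)^{p/2}$ and $\tau^p=r_n$, it follows that
\[
\delta_x^p\le Ch^2+CU_n(r_n\delta_x^p)^{1/2}\le Ch^2+\tfrac12\delta_x^p+CU_n^2r_n .
\]
If instead $\delta_x\le\tau$, then $\delta_x^p\le r_n$. In both cases $\delta_x^p\le Ch^2+C(1+U_n^2)r_n$. As $U_n=O_\P(1)$, the theorem follows from the inequality $(u+v)^{1/p}\le2^{1/p}(u^{1/p}+v^{1/p})$ for $u,v\ge0$.
\end{proof}

\section{Proof of Uniform Convergence Rate}\label{app:ur}

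\begin{proof}[Proof of Theorem~\ref{thm:ur}]
Here $\lambda_n=\log n$ and $b_n=h^2$. Put $p:=\beta-1$ and $\epsilon_n:=n^{-1-1/p}$. By Lemma~\ref{lem:nets}(ii), $\cN$ has an $\epsilon_n$-net $T$ with $\log|T|\le C\log n$. Hence $V_n(T)=O_\P(r_n)$ by \eqref{eq:V}.

By Theorem~\ref{thm:uc}, with probability tending to one, $E_n$ occurs and $\sup_{x\in\cK}\delta_x<\min(\eta_\oplus,r_\bM)$. Then $\hat m(x)$ and $m_\oplus(x)$ lie in $\cN$ for every $x\in\cK$. Condition U-M3, \eqref{eq:basic}, and \eqref{eq:incr} give
\[
C_\oplus\delta_x^\beta\le C\{h^2+V_n(T)\}\,\delta_x+C\epsilon_n,\qquad x\in\cK .
\]
For each $x$, either $\delta_x^p\le1/n$, or $\epsilon_n<\delta_x/n$ and we may divide by $\delta_x$. Therefore
\[
\sup_{x\in\cK}\delta_x^p\le C\{h^2+V_n(T)+n^{-1}\}=Ch^2+O_\P(r_n),
\]
because $n^{-1}\le r_n$. Taking $p$th roots gives $\sup_{x\in\cK}\delta_x=O(h^{2/p})+O_\P(r_n^{1/p})$, which is the assertion.
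\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Ahidar-Coutrix et~al.(2020)]{ALP20}
Ahidar-Coutrix, A., Le~Gouic, T. and Paris, Q. (2020). Convergence rates for empirical barycenters in metric spaces: curvature, convexity and extendable geodesics. \emph{Probab. Theory Related Fields} 177, 323--368.

\bibitem[Chavel(2006)]{Cha06}
Chavel, I. (2006). \emph{Riemannian Geometry: A Modern Introduction}, 2nd ed. Cambridge University Press.

\bibitem[Chen and M\"uller(2022)]{CM22}
Chen, Y. and M\"uller, H.-G. (2022). Uniform convergence of local Fr\'echet regression, with applications to locating extrema and time warping for metric space valued trajectories. \emph{Ann. Statist.} 50, 1573--1592.

\bibitem[Chouaf and Liu(2026)]{CL26}
Chouaf, A. and Liu, H. (2026). Local Fr\'echet regression for manifold-valued random fields under spatial dependence. arXiv:2612.01607.

\bibitem[Einmahl and Mason(2005)]{EM05}
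Einmahl, U. and Mason, D.~M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. \emph{Ann. Statist.} 33, 1380--1403.

\bibitem[Gin\'e and Guillou(2001)]{GG01}
Gin\'e, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 37, 503--522.

\bibitem[Im(2026)]{Im26}
Im, C.~J. (2026). Local Fr\'echet regression with polyspherical predictors: Uniform convergence rates and factor selection. arXiv:2611.13240.

\bibitem[Im and Jeon(2026)]{IJ26}
Im, C.~J. and Jeon, J.~M. (2026). Local Fr\'echet regression with Riemannian predictors. arXiv:2607.24293.

\bibitem[Im and Kurisu(2026)]{IK26}
Im, C.~J. and Kurisu, D. (2026). Robust local Fr\'echet regression: Nonasymptotic theory and minimax optimality. arXiv:2610.23757.

\bibitem[Massart(2000)]{Mas00}
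Massart, P. (2000). Some applications of concentration inequalities to statistics. \emph{Ann. Fac. Sci. Toulouse Math.} (6) 9, 245--303.

\bibitem[Pelletier(2006)]{Pel06}
Pelletier, B. (2006). Non-parametric regression estimation on closed Riemannian manifolds. \emph{J. Nonparametr. Stat.} 18, 57--67.

\bibitem[Petersen and M\"uller(2019)]{PM19}
Petersen, A. and M\"uller, H.-G. (2019). Fr\'echet regression for random objects with Euclidean predictors. \emph{Ann. Statist.} 47, 691--719.

\bibitem[Sch\"otz(2022)]{Sch22}
Sch\"otz, C. (2022). Nonparametric regression in nonstandard spaces. \emph{Electron. J. Stat.} 16, 4679--4741.

\bibitem[Sch\"otz(2026)]{Sch26}
Sch\"otz, C. (2026). Weighted power Fr\'echet means in metric spaces with curvature bounded above. arXiv:2610.00501.

\bibitem[Tsybakov(2009)]{Tsy09}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

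\bibitem[van~de Geer(2000)]{vdG00}
van~de Geer, S. (2000). \emph{Empirical Processes in M-Estimation}. Cambridge University Press.

\bibitem[van~der Vaart and Wellner(1996)]{VW96}
van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\end{thebibliography}

\end{document}
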